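\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recovering Sparse Nonnegative Signals with the Fraction Penalty: A Short Proof via Counting Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsest nonnegative solutions of linear systems are NP-hard to find, and the $\ell_0$-norm is therefore often replaced by a continuous penalty. Cui, Li, Wen and Peng showed that every minimizer of the fraction penalty is a sparsest solution once the parameter of the penalty is large. We first prove this theorem in a few lines, without extreme points, basic solutions or linear independence. Two minimizers with the same support coincide, even if they belong to different parameters, and one inequality then finishes the proof. The threshold obtained is no larger than the original one. We then prove their companion theorem on the regularized problem, whose original proof relies on a coercivity property that can fail.
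\end{abstract}

\section{Introduction}\label{sec1}

In imaging and in machine learning, a signal observed through a few linear measurements is often known to be nonnegative and sparse. Its recovery is modeled by
\begin{equation}
(P_0^{\geq})\qquad \min_{x\in\mathcal D}\|x\|_0,
\end{equation}
where $\mathcal D=\{x\in\mathbb R^n: Ax=b,\ x\geq0\}$ and $\|x\|_0$ is the size of the support $\{i:x_i\neq0\}$. Throughout, $A$ is a real $m\times n$ matrix of any rank, $b\neq0$, and $\mathcal D$ is nonempty. The problem is NP-hard, and its $\ell_1$ relaxation is exact only under further conditions on the data (see, e.g., \cite{DT,Zhao}).

Cui, Li, Wen and Peng \cite{CLWP} use instead the fraction penalty
\begin{equation}
P_a(x)=\sum_{i=1}^n\rho_a(x_i),\quad \rho_a(t)=\frac{a|t|}{1+a|t|},\quad a>0,
\end{equation}
known from image restoration \cite{GR}. It gives the constrained problem
\begin{equation}
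(FP_a^{\geq})\qquad \min_{x\in\mathcal D}P_a(x)
\end{equation}
and, for $\lambda>0$, the regularized problem
\begin{equation}
(FP_{a,\lambda}^{\geq})\qquad \min_{x\geq0}\big\{\|Ax-b\|_2^2+\lambda P_a(x)\big\}.
\end{equation}
Their main theorem \cite[Theorem 3]{CLWP} states that, for all large $a$, every optimal solution of $(FP_a^{\geq})$ solves $(P_0^{\geq})$. Its companion \cite[Theorem 4]{CLWP} passes from $(FP_{a,\lambda}^{\geq})$ to $(FP_a^{\geq})$ as $\lambda\to0$.

The usual proof of a result like the main theorem has three stages (see, e.g., \cite{CLWP,Man,RSS,FM,CX,PYL,LZCP}). Concavity places minimizers at extreme points of a polyhedron. Polyhedral theory shows that the extreme points are finite in number; in \cite{CLWP} this is imported from the theory of basic feasible solutions. Finally, the penalty is compared with the $\ell_0$-norm on this finite set. Any finite set containing the minimizers would serve equally well \cite[Theorem 1(iii)]{LPLV}.

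In this paper we replace the first two stages by a single step, which compares the minimizers directly with one another. If two of them shared a support, their difference would be a direction along which either could be improved. Nothing then has to be proved or quoted about the structure of $\mathcal D$ or the columns of $A$.

The gain lies in what is removed, and the remaining ingredients are known. Perturbing a minimizer in two opposite directions is classical. The closest use known to us is by Zhang and Xin \cite[Theorem 2.4, Remark 2.4]{ZX}, who show for the signed problem that a local minimizer selects linearly independent columns, and deduce that there are finitely many local minimizers. Our closing inequality is a condensed form of the count in \cite{CLWP,LZCP}.

Section \ref{sec2} proves the main theorem, then its companion and the existence of minimizers. Section \ref{sec3} concludes. The thresholding algorithm of \cite{CLWP} is independent of these results and is not treated here.

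\section{Equivalences of $(P_0^{\geq})$, $(FP_a^{\geq})$ and $(FP_{a,\lambda}^{\geq})$}\label{sec2}

We treat the constrained problem first and the regularized problem second. Fix a solution $\bar x$ of $(P_0^{\geq})$ and put $s=\|\bar x\|_0\geq1$. On $[0,\infty)$, the function $\rho_a(t)=1-1/(1+at)$ is strictly increasing and strictly concave, vanishes at $0$, and stays below $1$. Hence $P_a$ is strictly concave on the nonnegative orthant, and $P_a(\bar x)<s$.

\subsection{Equivalence between $(FP_a^{\geq})$ and $(P_0^{\geq})$}

\begin{theorem}\label{main}
There is $a^*>0$, depending only on $A$ and $b$, such that for each $a\geq a^*$ all optimal solutions of $(FP_a^{\geq})$ solve $(P_0^{\geq})$.
\end{theorem}

\begin{proof}
Let $M$ be the set of points that solve $(FP_a^{\geq})$ for at least one $a>0$. Suppose that distinct $x,y\in M$ have the same support. Then both points $x\pm t(y-x)$ lie in $\mathcal D$ for small $t>0$. By strict concavity, for every $a$ one of them has smaller $P_a$ than their midpoint $x$, contradicting $x\in M$.

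So $M$ has at most $2^n$ points, and their nonzero entries are all at least some $\delta>0$. Put $a^*=s/\delta$. If $a\geq a^*$ and $x$ solves $(FP_a^{\geq})$, then
\begin{equation}\label{count}
\frac{s}{s+1}\|x\|_0\leq\rho_a(\delta)\|x\|_0\leq P_a(x)\leq P_a(\bar x)<s.
\end{equation}
Thus $\|x\|_0<s+1$, and $x$ solves $(P_0^{\geq})$.
\end{proof}

This completes the proof of the main theorem. The next two remarks describe its strength and scope.

\begin{remark}[The threshold]
The proof in \cite{CLWP} gives the range $a>s/r(A,b)$, where $r(A,b)$ is the least positive entry of an extreme point of $\mathcal D$. A minimizer of a strictly concave function cannot lie strictly inside a feasible segment, so the points of $M$ are extreme. We may therefore take $\delta\geq r(A,b)$, and Theorem \ref{main} covers that whole range together with its endpoint.

The numerator $s$ cannot be lowered in general. For $L\geq1$, consider
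\[
u=(\underbrace{L,\dots,L}_{s},\underbrace{0,\dots,0}_{s+1}),\quad
v=(\underbrace{0,\dots,0}_{s},\underbrace{1,\dots,1}_{s+1}),
\]
and let $Ax=b$ define the line through $u$ and $v$. Then $\mathcal D$ is the segment $[u,v]$, its only sparsest point is $u$, and $r(A,b)=1$. For any fixed $a<s$ we have $P_a(v)=(s+1)a/(1+a)<s$, while $P_a(u)\to s$ as $L\to\infty$. So $u$ is not optimal when $L$ is large.
\end{remark}

\begin{remark}[Signed signals]
Drop the constraint $x\geq0$, read ``sign pattern'' for ``support'', and let $\delta$ bound the absolute values of the nonzero entries from below. For small $t$ the points $x\pm t(y-x)$ have the sign pattern of $x$, and $P_a$ is strictly concave on the vectors with that pattern. The same proof, with $3^n$ in place of $2^n$, thus gives \cite[Theorem 2]{LZCP}.

It also applies to the penalties $\|x\|_p^p$, $0<p<1$. In place of \eqref{count} we have
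\[
\|x\|_0\leq\|x/\delta\|_p^p\leq\|\bar x/\delta\|_p^p,
\]
and the right side tends to $s$ as $p\to0$. So for all small $p$, every minimizer of $\|x\|_p^p$ subject to $Ax=b$ is a sparsest solution. This is \cite[Theorem 1]{PYL}, obtained without the auxiliary polytope constructed there.
\end{remark}

\subsection{Equivalence between $(FP_{a,\lambda}^{\geq})$ and $(FP_a^{\geq})$}

The proof of \cite[Theorem 4]{CLWP} asserts that the regularized objective is coercive, and extracts an accumulation point from a bound on $P_a$. Since $P_a<n$ everywhere, these steps need repair. For example, if $A=(1,-1)$ and $b=1$, the objective stays below $2\lambda$ on the ray $(1+t,t)$, $t\geq0$.

We subtract a recession direction instead. This is a standard device for noncoercive problems (see, e.g., \cite{Aus}, and \cite{Nik} for the $\ell_0$ penalty), and it uses only the monotonicity of $\rho_a$.

\begin{lemma}\label{rec}
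Let $a>0$, and let $\{x^k\}$ be an unbounded sequence of nonnegative vectors with $\{Ax^k\}$ bounded. Then for some $k$ there is a vector $y$ with
\[
0\leq y\leq x^k,\qquad Ay=Ax^k,\qquad P_a(y)<P_a(x^k).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence with $\|x^k\|_2\to\infty$ and $x^k/\|x^k\|_2\to d$. Then $d\geq0$, $d\neq0$ and $Ad=0$. Since $x_i^k\to\infty$ whenever $d_i>0$, the vector $y=x^k-d$ is nonnegative for large $k$. It has smaller penalty because $\rho_a$ is strictly increasing.
\end{proof}

\begin{theorem}\label{reg}
Let $a>0$ and $0<\lambda_k\to0$, and let $x^k$ be a global minimizer of $(FP_{a,\lambda_k}^{\geq})$. Then $\{x^k\}$ is bounded, and each of its accumulation points solves $(FP_a^{\geq})$.
\end{theorem}

\begin{proof}
For every $z\in\mathcal D$, optimality gives
\[
\|Ax^k-b\|_2^2+\lambda_kP_a(x^k)\leq\lambda_kP_a(z).
\]
Hence $Ax^k\to b$ and $P_a(x^k)\leq P_a(z)$. By continuity, every accumulation point lies in $\mathcal D$ and solves $(FP_a^{\geq})$. If the sequence were unbounded, Lemma \ref{rec} would contradict the optimality of some $x^k$.
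\end{proof}

The same lemma shows that neither theorem is vacuous.

\begin{theorem}\label{exist}
For all $a,\lambda>0$, both $(FP_a^{\geq})$ and $(FP_{a,\lambda}^{\geq})$ have optimal solutions.
\end{theorem}

\begin{proof}
Let $F$ be the objective and $X$ the feasible set of either problem. For each integer $k\geq\|\bar x\|_2$, let $x^k$ minimize $F$ on the compact set $X_k=\{x\in X:\|x\|_2\leq k\}$, which contains $\bar x$. In both problems $\|Ax^k-b\|_2^2\leq F(\bar x)$. A vector $y$ as in Lemma \ref{rec} would lie in $X_k$ and satisfy $F(y)<F(x^k)$. So $\{x^k\}$ is bounded and has an accumulation point $x^*\in X$. Every $z\in X$ lies in $X_k$ for all large $k$, whence $F(x^*)\leq F(z)$.
\end{proof}

Theorems \ref{main} and \ref{exist} contain \cite[Theorem 2]{CLWP}, which asks for one value of $a$ at which $(FP_a^{\geq})$ yields a sparsest solution. We also obtain the approximation statement announced in the abstract of \cite{CLWP}.

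\begin{corollary}
If $a\geq a^*$ in Theorem \ref{reg}, then the distance from $x^k$ to the solution set of $(P_0^{\geq})$ tends to zero.
\end{corollary}

\begin{proof}
The sequence is bounded, and all its accumulation points solve $(P_0^{\geq})$, by Theorems \ref{reg} and \ref{main}.
\end{proof}

\section{Conclusion}\label{sec3}

The equivalence between $(FP_a^{\geq})$ and $(P_0^{\geq})$ follows from one observation: over all values of $a$ together, each support carries at most one minimizer. This proves the main theorem of \cite{CLWP}, including its threshold, with no result from linear programming and no rank assumption. The argument carries over to signed signals and to $\ell_p$ penalties. A separate monotonicity argument gives the existence of minimizers and the passage from $(FP_{a,\lambda}^{\geq})$ to $(FP_a^{\geq})$.

\end{document}
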